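# Sharp Thresholds for the Runtime of the Univariate Marginal Distribution Algorithm on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase transition of the Univariate Marginal Distribution Algorithm (UMDA) on OneMax is located exactly, and the runtime is determined across it. Let $\lambda=(1+\beta)\mu$ for a constant $\beta>0$. We identify a critical population size $\mu^*=\Theta(\sqrt n\log n)$, whose constant is given by a one-dimensional variational problem. For $\mu\sim c\mu^*$ with $c>0$, the runtime is $n^{5/4-c/2+o(1)}$ if $c\le 1/2$. If $c>1/2$, it is $\Theta(n\log n)$, and we find its leading constant. Without borders on the frequencies, the threshold is twice as large: with high probability the algorithm succeeds if $c>1$ and never finds the optimum if $c<1$.

This strengthens the $O(\mu\sqrt n)$ bound of Witt (GECCO 2017), which needs an unspecified large constant, to an asymptotic formula valid down to the best possible constant. For smaller constants, it replaces the bound $O(\mu n)=n^{3/2+o(1)}$ by the correct exponent.

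## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize a function by maintaining a probability distribution on the search space and fitting it repeatedly to its own best samples. Since the sample is finite, the distribution also moves by chance. This effect, called genetic drift, largely decides how the population size should be chosen.

The *Univariate Marginal Distribution Algorithm* (UMDA, [15]) is one of the simplest EDAs. It draws $\lambda$ bit strings from a product distribution and takes the bit frequencies of the $\mu$ best as its new marginals. Usually these are kept between the *borders* $1/n$ and $1-1/n$. The variant without borders is called UMDA\*.

The first runtime bound for the UMDA on OneMax, $O(n\log n\log\log n)$, is due to Dang and Lehre [1]. Witt [19] proved two bounds for $\lambda=(1+\beta)\mu$. The first is $O(\lambda n)$, for $C\log n\le\mu\le n^{1-\varepsilon}$. The second is $O(\lambda\sqrt n)$, for polynomial $\mu\ge C\sqrt n\log n$ with a sufficiently large constant $C$. It also holds for UMDA\* with probability $\Omega(1)$. Dang, Lehre and Nguyen [2] obtained the same two orders for all sufficiently large ratios $\lambda/\mu$, the first one for $\mu=O(\sqrt n)$.

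Krejca and Witt [11] proved the lower bound $\Omega(\mu\sqrt n+n\log n)$. Their analysis implies that UMDA\* fails when $\mu$ is a sufficiently small multiple of $\sqrt n\log n$. For the related compact Genetic Algorithm, Lengler, Sudholt and Witt [13] proved the lower bound $\Omega(K^{1/3}n)$ for population sizes $K=O(\sqrt n/\log^2n)$.

These results place a phase transition at $\mu=\Theta(\sqrt n\log n)$, but they do not locate it. Unless the hidden constant is large, they leave the runtime anywhere between $n\log n$ and $n^{3/2}\log n$.

In this paper, we determine the runtime throughout the transition. Let $\alpha=\mu/\lambda$. The *selection intensity* is $I=\varphi(z)/\alpha$, where $\varphi$ is the standard normal density and $\int_z^\infty\varphi=\alpha$. Define
$$
\kappa=\inf\ \frac12\int_0^T\Big(y'(\tau)-\frac{\cos y(\tau)}{\cos\tau}\Big)^2d\tau,
\qquad
\mu^*=\frac{\sqrt n\,\ln n}{\kappa I}.
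\tag{1}
$$
The infimum is over $T<\pi/2$ and absolutely continuous $y$ with $y(0)=0$ and $y(T)=-\pi/2$. We prove $2\le\kappa\le\pi$. A numerical estimate, which no proof uses, is $\kappa\approx2.48$.

If $\mu$ is polynomial and $\mu/\mu^*\to c$, Theorems 1–3 give the following optimization times. They hold with high probability, and for the UMDA also in expectation.

| Range | UMDA | UMDA\* |
|---|---|---|
| $0<c\le 1/2$ | $n^{5/4-c/2+o(1)}$ | infinite |
| $1/2<c<1$ | $(c\Lambda_1+(1-c)\Lambda_2+o(1))\,n\ln n$ | infinite |
| $1<c\le\infty$ | $(1+o(1))\,\pi\lambda\sqrt n/(2I)$ | as for the UMDA |

Here $\Lambda_1=\pi/(2\alpha\kappa I^2)$, and $\Lambda_2$ is a function of $\alpha$ defined in Section 5.

Thus there are two thresholds. For $c<1$, genetic drift sends $n^{1-c+o(1)}$ frequencies to the lower border. The UMDA repairs them within $O(n\log n)$ evaluations as long as they are polynomially fewer than $\sqrt n$.

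As a by-product, for $\lambda=2\mu$ and $\mu\sim\mu^*$ the expected optimization time is at most $(\pi^2/4+o(1))\,n\ln n$. This beats the $(e+o(1))\,n\ln n$ of the (1+1) EA with its best mutation rate [18].

The paper is organized as follows. Section 2 compares the frequencies with independent Markov chains and bounds the time to recover from an arbitrary state. Sections 3, 4 and 5 treat the ranges above, below and between the thresholds. The appendix proves the large deviation estimate behind (1).

**Related ideas.** The sine law in Lemma 10 and the time $\pi\sqrt n/(2I)$ were derived in an idealized model by Mühlenbein and Schlierkamp-Voosen [16]. Harik et al. [8] estimated population sizes by a gambler's ruin model. The drift of the sum of frequencies is taken from [19], the coupon collector effect at the lower border from [11], and the idea of controlling the sampling variance over time from [13]. Exponential martingales for fixation, the arcsine transformation and the branching approximation are classical in population genetics [5, 7]. The appendix follows the method of Freidlin and Wentzell [6].

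## 2 Preliminaries

We maximize $\mathrm{OneMax}(x)=x_1+\dots+x_n$ on $\{0,1\}^n$. For the UMDA, let $\operatorname{cap}(r)$ be the point of $[1/n,1-1/n]$ closest to $r$. For UMDA\*, let $\operatorname{cap}(r)=r$.

> **Algorithm 1.** Start with *counts* $X_{0,i}=\mu/2$ for $1\le i\le n$. In generation $t=0,1,\dots$:
> 1. Set the *frequencies* $p_{t,i}=\operatorname{cap}(X_{t,i}/\mu)$.
> 2. Sample $\lambda$ individuals, setting each bit $i$ to $1$ independently with probability $p_{t,i}$.
> 3. Select the $\mu$ fittest, breaking ties uniformly at random.
> 4. Let $X_{t+1,i}$ be the number of selected individuals with a $1$ at position $i$.

The *optimization time* is $\lambda$ times the number of generations needed to sample the optimum. In the analysis, the algorithm keeps running afterwards.

Throughout, $\alpha=\mu/\lambda\in(0,1)$ is constant, $\mu=n^{O(1)}$, and $\mu/\mu^*\to c\in(0,\infty]$. We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* for probability $1-n^{-\omega(1)}$. The letter $C$ denotes positive constants that may change from line to line. We put
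$$
D_t=\sum_i(1-p_{t,i}),\qquad \sigma_t^2=1+\sum_ip_{t,i}(1-p_{t,i}),\qquad H=\lceil n^{4/5}\rceil .
$$
Termwise comparison gives $\sigma_t^2\le1+D_t$ and
$$
\big|D_t-\#\{i:p_{t,i}<a\}\big|\le4\sigma_t^2\qquad\text{for }a\in\{1/4,1/2\}.
\tag{2}
$$

We analyze at most $H$ generations at a time. The results of this section are uniform in the initial counts, so they can be applied from any stopping time.

### 2.1 Tools from Probability Theory

Random variables are *negatively associated* (NA) if nondecreasing functions of disjoint subfamilies always have nonpositive covariance.

**Lemma 1** ([9], with the integer-valued case of Efron's theorem [4]). *Independent integer-valued variables with log-concave mass functions are NA when conditioned on their sum. NA is preserved by taking subfamilies, independent unions, and nondecreasing functions of disjoint subfamilies. If the $X_i$ are NA and the $f_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathrm E\prod_if_i(X_i)\le\prod_i\mathrm Ef_i(X_i)$.*

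**Lemma 2** (see [17] and [12]). *Let $X$ be a sum of independent Bernoulli variables with parameters $p_i$, mean $m$ and variance $v^2>0$.*

1. *The distribution function of $(X-m)/v$ is uniformly within $C/v$ of the standard normal one.*
2. *For all integers $k$, $|v\Pr(X=k)-\varphi((k-m)/v)|\le C/v$.*
3. *The total variation distance between $X$ and $\mathrm{Poi}(m)$ is at most $\sum_ip_i^2$.*

### 2.2 On the Effect of Selection on the Frequencies

To break ties, give each individual the *score* $\mathrm{OneMax}(x)+U$, where $U$ is independent and uniform on $[0,1]$. Let $\Theta_t$ be the $(\mu+1)$-st largest score in generation $t$. Let $A_t$ be the probability that a fresh sample scores above $\Theta_t$.

Whatever the past, $A_t$ is distributed as the $(\mu+1)$-st smallest of $\lambda$ uniform numbers. So the $A_t$ are independent, and w.o.p. $|A_t-\alpha|\le\mu^{-1/3}$ for all $t\le H$. **We condition on this event.** This alters only the laws of the $A_t$, and it changes probabilities by $n^{-\omega(1)}$.

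Let $\mathcal F_t$ consist of the generations before $t$, together with $\Theta_t$.

**Lemma 3.** *Given $\mathcal F_t$, the bits of the selected individuals are NA. Hence so are the counts $X_{t+1,i}$. Moreover,*
$$
X_{t+1,i}\sim\mathrm{Bin}(\mu,q_{t,i}),\qquad q_{t,i}=p_{t,i}+s_{t,i}\,p_{t,i}(1-p_{t,i}),
$$
*where $c_1/\sigma_t\le s_{t,i}\le c_2/\sigma_t$ for constants $0<c_1\le1\le c_2$. If $\sigma_t\ge n^{1/4}$, then $s_{t,i}=(I+o(1))/\sigma_t$ uniformly.*

*Proof.* Given $\Theta_t$, the selected individuals, in random order, are independent samples conditioned on scoring above $\Theta_t$. This conditioning weights a string with $k$ ones by $\Pr(k+U>\Theta_t)$, which is log-concave in $k\in\{0,\dots,n\}$. Introduce an independent variable that equals $-k$ with probability proportional to this weight. Conditioning its sum with the bits to be zero produces the same law on strings. Lemma 1 now gives NA.

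Let $G_i$ be the score of a fresh sample without bit $i$, and let $g_i=\Pr(\Theta_t-1<G_i\le\Theta_t)$. Since $\Pr(G_i>\Theta_t-1)=A_t+(1-p_{t,i})g_i$, Bayes' rule gives the formula with $s_{t,i}=g_i/A_t$.

The number $g_i$ is a convex combination of two adjacent point probabilities of a Bernoulli sum with variance $\sigma_t^2-O(1)$. Lemma 2 gives $g_i=O(1/\sigma_t)$. For $\sigma_t\ge n^{1/4}$, it also shows that $\Theta_t$ exceeds the mean by $(z+o(1))\sigma_t$. Hence $g_i=(\varphi(z)+o(1))/\sigma_t$ in that case.

For the general lower bound, let $a=\min\{\alpha,1-\alpha\}/2$. We may assume $g_i\le a/2$. Then $G_i$ has mass at least $a$ on each side of $(\Theta_t-1,\Theta_t]$. Its density is unimodal and is at most $g_i$ somewhere in this interval. It is therefore at most $g_i$ on one entire side. By Chebyshev's inequality, mass $a/2$ of that side lies in an interval of length $O(\sigma_t)$. Thus $g_i=\Omega(1/\sigma_t)$. ∎

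For a deterministic sequence $s=(s_0,\dots,s_{w-1})$ of nonnegative numbers, define the *$s$-chain* by
$$
Y_{u+1}\sim\mathrm{Bin}(\mu,q),\qquad q=\min\{1,\,p+s_up(1-p)\},\qquad p=\operatorname{cap}(Y_u/\mu).
$$
It is stochastically monotone in $Y_u$ and $s_u$, because $1-q=(1-p)(1-s_up)^+$. The next lemma lets us treat the counts as independent chains.

**Lemma 4.** *Let $B$ be an $\mathcal F_t$-measurable set of positions. Let $g\ge0$ be nondecreasing in all its arguments, and let $Q$ be the event that $s_{t+u,i}\le s_u$ for all $u<w$ and $i\in B$. Then*
$$
\mathrm E\Big(\mathbf 1_Q\prod_{i\in B}g(X_{t,i},\dots,X_{t+w,i})\Bigm|\mathcal F_t\Big)\le\prod_{i\in B}\mathrm E\big(g(Y_0,\dots,Y_w)\mid Y_0=X_{t,i}\big).
$$
*The same holds if $g$ is nonincreasing and $Q$ requires $s_{t+u,i}\ge s_u$.*

*Proof.* Let $g_u(y_0,\dots,y_u)$ be the expectation of $g$ when this initial segment is continued by the chain. It is monotone in the same direction as $g$. Let $Q_u$ be the part of $Q$ that concerns indices below $u$. Then $Q_{u+1}\in\mathcal F_{t+u}$. By Lemmas 1 and 3 and the stochastic order of binomial distributions, $\mathbf 1_{Q_u}\prod_ig_u(X_{t,i},\dots,X_{t+u,i})$ is a supermartingale. ∎

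**Lemma 5.** *Consider an $s$-chain with $1\le w\le H$, and let $S=\sum_us_u$.*

**(a)** *If all $s_u\ge s>0$ and $\theta=2s/(1+2s)$, then*
$$\Pr\big(\min_uY_u\le Y_0-d\mu\big)\le e^{-\theta\mu(d-w/n)}.$$

**(b)** *Suppose that borders are used, $n^{-1/3}\le s_u\le1$ for all $u$, and $S\ge C\ln n$ for a large enough $C$. Then from every initial count*
$$\Pr\big(\max_uY_u\ge\mu/2\big)=\Omega(\ln^2n/\sqrt n).$$

**(c)** *If all $s_u\le c_2$, then*
$$\Pr(Y_w=0)\ge\exp\Big(-\frac{4e^SY_0}{w}-O\Big(\frac\mu n(S+\ln n)\Big)\Big)-e^{-\Omega(\mu/w)}.$$

*Proof.* (a) The function $f(p)=(1-e^{-\theta p})/(1-e^{-\theta})$ satisfies $f(0)=0$, $f(1)=1$ and $-f''\le\theta(1+\theta)\le2s$. So $f(p)\le q$, which means
$$
\mathrm E(e^{-\theta Y_{u+1}}\mid Y_u)\le e^{-\theta\mu p}.
\tag{3}
$$
Since $\mu p\ge Y_u-\mu/n$, the process $e^{-\theta(Y_u+u\mu/n)}$ is a supermartingale. Optional stopping gives the claim.

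(b) Choose $\nu=\Theta(\ln n/\sqrt n)$ with $\nu\le\mu/n$. For $Y_u<\mu/2$,
$$
\mu q\ge(1+s_u/2)\max\{Y_u,\mu/n\}\ge(1+s_u/4)(Y_u+\nu).
$$
When $Y_u\ge1$, this needs only $\nu\le s_u/5$.

Put $b_w=\mu n$ and $b_u=(b_{u+1}+1)/(1+s_u/4)$, so that all $b_u\ge1$. From $1-e^{-1/b}\ge1/(b+1)$ we get
$$
\mathrm E(e^{-Y_{u+1}/b_{u+1}}\mid Y_u)\le e^{-\mu q/(b_{u+1}+1)}\le e^{-(Y_u+\nu)/b_u}.
$$
Telescoping gives $\sum_{u=1}^w1/b_u\ge\sum_{u=1}^w\ln(1+1/b_u)\ge S/5-\ln(\mu n)$. Iterating the one-step bound therefore yields
$$
\Pr\big(\max_uY_u<\mu/2\big)\le\exp\big(1/n-\nu\,(S/5-\ln(\mu n)-1)\big).
\tag{4}
$$
This implies (b).

(c) Let $\varepsilon_0=1/(4+4c_2)$. If $Y_u\le\varepsilon_0\mu$, then $q\le1/2$. Convexity in $q$ then gives, for $a>0$,
$$
-\ln(1-q+qe^{-a})\le2q\ln\frac2{1+e^{-a}}\le\frac{qa}{1+a/4}.
$$
The last step follows by differentiation from $(1+e^a)/2\ge(1+a/4)^2$.

Now put $b_w=0$ and $b_u=(b_{u+1}+1/4)/(1+s_u)$, and read $e^{-y/0}$ as $\mathbf 1\{y=0\}$. Since $\mu q\le(1+s_u)(Y_u+\mu/n)$, the process
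$$
\exp\Big(-\frac{Y_u}{b_u}-\frac\mu n\sum_{v=u}^{w-1}\frac1{b_v}\Big)
$$
is a submartingale until $Y_u$ first exceeds $\varepsilon_0\mu$. At that time it is at most $e^{-4\varepsilon_0\mu/w}$, because $b_u\le w/4$.

Moreover, $b_0\ge we^{-S}/4$, and $b_u\ge\varepsilon_0$ for $u<w$. Telescoping $\ln(1+1/(4b_u))$ thus gives $\sum_{u<w}1/b_u=O(S+\ln n)$. Optional stopping completes the proof. ∎

Although single frequencies fluctuate, sums over them are concentrated.

**Lemma 6.** *For any $\mathcal F_t$-measurable choice of $2$-Lipschitz functions $f_i$, w.o.p.*
$$
\Big|\sum_if_i(p_{t+1,i})-\mathrm E\Big(\sum_if_i(p_{t+1,i})\Bigm|\mathcal F_t\Big)\Big|\le\sigma_tn^{-1/5}.
\tag{5}
$$
*Furthermore, w.o.p. the following hold at all times up to $H$.*

- **(R1)** $c_1\sigma_t/2-2\le D_t-D_{t+1}\le C\sigma_t$.
- **(R2)** $|\sigma_{t+1}-\sigma_t|\le C$.
- **(R3)** *If $t\le t'$, $p_{t,i}\ge1/2$, and $\sigma_u\le\sqrt n/\ln n$ for $t\le u<t'$, then $p_{t',i}\ge1/4$.*
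- **(R4)** *Generation $t$ contains the optimum if $\prod_ip_{t,i}\ge n^{-1/4}$. It does not if $D_t\ge\ln^2n$.*

*Proof.* By writing $f_i(p)=(f_i(p)+2p)-2p$, we reduce (5) to nondecreasing $4$-Lipschitz functions. Expose the $\mu$ trials behind $X_{t+1,i}$ one by one. The resulting martingale for $f_i(p_{t+1,i})$ has increments $O(1/\mu)$, with conditional variances $O(q_{t,i}(1-q_{t,i})/\mu^2)$. Also $\sum_iq_{t,i}(1-q_{t,i})=O(\sigma_t^2)$. By NA, the moment generating function of the centered sum at $\pm\sqrt\mu/\sigma_t$ is $O(1)$. Markov's inequality gives (5).

Taking $f_i(p)=p$ gives (R1), since the borders change the sum by at most $1$. Taking $f_i(p)=p(1-p)$ gives $|\sigma_{t+1}^2-\sigma_t^2|=O(\sigma_t+\sigma_t^2/\mu)=O(\sigma_t)$, and hence (R2).

By Lemmas 4 and 5(a), each instance of (R3) fails with probability $e^{-\Omega(\ln^2n)}$. Finally, (R4) holds because, before our conditioning, each sample is optimal independently with probability $\prod_ip_{t,i}\le e^{-D_t}$. ∎

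### 2.3 On the Recovery from the Lower Border

This subsection concerns the UMDA with borders. We first show that the sampling variance cannot be small for long while $D_t$ is large. Otherwise selection would repair more frequencies than (R1) allows.

**Lemma 7.** *W.o.p., for all integers $t,w$ with $1\le w\le(D_t/\sqrt n)^{1/2}$ and $t+w\le H$,*
$$\sum_{u=t}^{t+w-1}\frac1{\sigma_u}=O(\ln n).$$

*Proof.* Fix $t$ and $w$. By (R2), either $\sigma_u\ge w$ throughout $[t,t+w]$, and we are done, or $\sigma_u=O(w)$ throughout. Assume the latter.

By (2), the set $B=\{i:p_{t,i}<1/2\}$ has at least $w^2\sqrt n/2$ elements. Let $N$ count those whose frequency reaches $1/2$ by time $t+w$. By (R3), at most $|B|-N$ frequencies are below $1/4$ at that time. Hence (2) and (R1) give
$$N\le D_t-D_{t+w}+O(w^2)\le Cw^2.$$

There are at most $n^w$ possibilities for the sequence $s_u=c_1/\lceil\sigma_{t+u}\rceil$. Its entries lie in $[n^{-1/3},1]$, since $w\le n^{1/4}$. Fix a possibility whose sum is large enough for Lemma 5(b). Lemma 4 with $g=1-\frac12\mathbf 1\{\max_uY_u\ge\mu/2\}$ gives
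$$\mathrm E(2^{-N}\mathbf 1_Q\mid\mathcal F_t)\le e^{-\Omega(w^2\ln^2n)}.$$
So the probability that some such sequence occurs together with $N\le Cw^2$ is at most $n^w2^{Cw^2}e^{-\Omega(w^2\ln^2n)}=n^{-\omega(1)}$. ∎

For small $D_t$ we count individual repairs. Let $B_t$ be the set of positions whose frequency has been below $1/2$ at all times $0,\dots,t$. Define the nonincreasing quantity
$$\Psi_t=|B_t|+\big\lceil\min_{u\le t}D_u\big\rceil .$$
Fix a sufficiently large constant $\bar\sigma$. Call generation $t$ *eventful* if $\sigma_t>\bar\sigma$ or $B_{t+1}\ne B_t$.

**Lemma 8.** *Let $D_0\le H$. Up to time $H$, and as long as (R1) and (R3) hold:*

1. *all frequencies outside $B_t$ are at least $1/4$;*
2. *$D_{t'}\le D_t+O(1)$ whenever $t\le t'$;*
3. *every eventful generation decreases $\Psi$ by at least $1$.*

*Proof.* By (R1), $\sigma_t^2\le1+D_t=O(H)$. So (R3) always applies, which gives the first claim.

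By (R1), $D$ does not increase in a generation with $\sigma>4/c_1$. For the second claim we may thus assume that $\sigma_u\le4/c_1$ for some $u\in[t,t']$. Let $u_1$ and $u_2$ be the first and last such times. By (2) and (R3),
$$
D_{t'}\le D_{u_2}+2\le\#\{i:p_{u_2,i}<\tfrac14\}+O(1)\le\#\{i:p_{u_1,i}<\tfrac12\}+O(1)\le D_{u_1}+O(1).
$$
Since $D_{u_1}\le D_t$, the second claim follows.

Its constant does not depend on $\bar\sigma$. So for large $\bar\sigma$, (R1) shows that $\sigma_t>\bar\sigma$ implies $D_{t+1}\le\min_{u\le t}D_u-1$. This gives the third claim. ∎

**Lemma 9.** *Let $2\le k\le n$. From any state with $D_0\le k$, the expected number of generations until the optimum is sampled is*
$$O\Big(\sqrt k\,n^{1/4}\ln^3n+\sqrt n\,\frac{\ln k}{\ln n}\Big).$$

*Proof.* Call this number $\tau$. We first bound $\mathrm E\min\{\tau,H\}$. For this we may stop at the first violation of Lemma 6 or 7, at an expected cost of $o(1)$.

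While $D_t\ge\sqrt n\ln^4n$, use windows of length $w=\lfloor(D_t/\sqrt n)^{1/2}\rfloor$. Lemma 7 and the Cauchy–Schwarz inequality give $\sum_u\sigma_u=\Omega(w^2/\ln n)$ over a window. By (R1), $D$ falls by $\Omega(w^2/\ln n)$, so $\sqrt D$ falls by $\Omega(wn^{-1/4}/\ln n)$. This stage therefore takes $O(\sqrt k\,n^{1/4}\ln n)$ generations.

Now restart time with $D_0\le k'=\min\{k,\sqrt n\ln^4n\}$, so that $\Psi_0\le3k'+1$. Use windows of length $\lceil C\ln n\rceil$ with $C$ large. Consider a window that starts with $\Psi_t=j$.

- If $\sigma_t>\bar\sigma$, its first generation is eventful.
- If $\sigma_t\le\bar\sigma$ and $B_t=\emptyset$, then $\prod_ip_{t,i}\ge e^{-4D_t}=\Omega(1)$ by (2) and Lemma 8. The optimum is sampled by (R4).
- Otherwise (2) gives $|B_t|=\Omega(j)$. If no generation of the window is eventful, then all $s_{u,i}\ge c_1/\bar\sigma$, and no position of $B_t$ reaches $1/2$. By Lemmas 4 and 5(b), this has probability $\exp(-\Omega(j\ln^2n/\sqrt n))$.

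So an expected number of $O(1+\sqrt n/(j\ln^2n))$ windows start with $\Psi=j$. Summing over $j$ gives $O(k'\ln n+\sqrt n\ln k/\ln n)$ generations, and $k'\ln n\le\sqrt k\,n^{1/4}\ln^3n$.

For $k=n$ the total bound is $o(H)$. Hence, from any state, $H$ generations suffice with probability at least $1/2$. It follows that $\mathrm E\tau\le\mathrm E\min\{\tau,H\}+2H\Pr(\tau>H)\le3\,\mathrm E\min\{\tau,H\}$. ∎

## 3 Above the Phase Transition

Our first result gives the exact threshold for UMDA\* and the runtime above it.

**Theorem 1.** *If $1\le c\le\infty$, the optimization time of the UMDA on OneMax is $(1+o(1))\,\pi\lambda\sqrt n/(2I)$, both w.h.p. and in expectation. If $c>1$, the same formula holds w.h.p. for UMDA\*. If $c<1$, then w.o.p. UMDA\* never samples the optimum.*

We write
$$h=I/\sqrt n,\qquad t^*=\pi/(2h),\qquad M=\mu h,$$
so that $e^{-\kappa M}=n^{-\mu/\mu^*}$. The proof first shows that most frequencies follow a deterministic curve. This fixes the strength of selection at each time. We then compute the probability that a single frequency nevertheless falls to zero.

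**Lemma 10.** *Fix $T<\pi/2$. For both algorithms, w.o.p. and uniformly in $t\le T/h$ and $i$,*
$$D_t=(1+o(1))\,n\,\frac{1-\sin(th)}2,\qquad s_{t,i}=(1+o(1))\frac{2h}{\cos(th)}.$$

*Proof.* Let $x_t=(1+\sin(th))/2$ and $e_t=\frac1n\sum_i(p_{t,i}-x_t)^2$. Then $x_{t+1}=x_t+h\sqrt{x_t(1-x_t)}+O(h^2)$ and
$$|\sigma_t^2/n-x_t(1-x_t)|\le\sqrt{e_t}+1/n.$$
While $e_t$ is below a small constant, Lemma 3 gives
$$q_{t,i}-x_{t+1}=p_{t,i}-x_t+O\big(h|p_{t,i}-x_t|+h\sqrt{e_t}\big)+o(h).$$
Square this and average over $i$. Sampling and capping add $O(1/\mu+1/n)=o(h)$ in expectation, and by (5) the deviation from the expectation is $O(n^{-7/10})=o(h)$. Hence $e_{t+1}\le(1+O(h))e_t+o(h)$.

Since $e_0=0$, induction gives $e_t=o(1)$ for $t\le T/h$. Both claims follow. ∎

The constant $\kappa$ enters through the next lemma, which is proved in the appendix.

**Lemma 11.** *For every $\varepsilon>0$ there are $\delta>0$ and $T_0<\pi/2$ with the following property. Fix $T\in(T_0,\pi/2)$ and let $w=\lfloor T/h\rfloor$. Consider an $s$-chain with $Y_0=\mu/2$ and $s_u=(1+o(1))\,2h/\cos(uh)$ uniformly. Then for large $n$,*
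$$\Pr\big(\min_{u\le w}Y_u\le2\delta\mu\big)\le e^{-(\kappa-\varepsilon)M}.$$
*If $c<\infty$, then also $\Pr(Y_w=0)\ge e^{-(\kappa+\varepsilon)M}$.*

We can now describe the state near time $t^*$. This description underlies all three theorems.

**Lemma 12.** *For every sufficiently small $\varepsilon>0$ there is a deterministic time $t_1$ with $|t_1-t^*|\le\varepsilon\sqrt n$ such that the following hold for both algorithms.*

1. *W.o.p., $D_{t_1}\le n^{\max\{1-c,0\}+\varepsilon}$, and the optimum is not sampled before time $t^*-\varepsilon\sqrt n$.*
2. *If $c>1$, then w.h.p. generation $t_1$ contains the optimum.*
3. *If $c<1$, then w.o.p. at least $n^{1-c-\varepsilon}$ counts are zero at time $t_1$, and the optimum has not been sampled.*

*Proof.* Take $\delta$ and $T_0$ from Lemma 11, applied with $\varepsilon/4$. For a small constant $\eta>0$, put
$$t_0=\lfloor(\pi/2-\eta)/h\rfloor,\qquad t_1=t_0+\lceil C\eta\sqrt{n/\delta}\,\rceil,$$
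where $C$ is large and independent of $\eta$. For small $\eta$, both times are within $\varepsilon\sqrt n$ of $t^*$.

By Lemma 10 and (R4), w.o.p. the optimum is not sampled before $t_0$. By Lemma 10 and (R1), w.o.p. $D_t\le\eta^2n/2$ on $[t_0,t_1]$. On this interval we then have $s_{t,i}\ge c_1/(\eta\sqrt n)$.

*Items 1 and 2.* Consider the chain whose coefficients are the lower bounds from Lemma 10 before $t_0$, and $c_1/(\eta\sqrt n)$ afterwards. By Lemma 5(a), it falls by $\delta\mu$ after $t_0$ with probability $e^{-\Omega(\delta M/\eta)}$. So for small $\eta$, it reaches $\delta\mu$ or less by time $t_1$ with probability
$$\pi_1\le2e^{-(\kappa-\varepsilon/4)M}.$$

Let $N$ be the number of counts that do so. Lemma 4 gives $\mathrm E(2^N\mathbf 1_Q)\le e^{n\pi_1}$. Applied to single positions, it gives $\mathrm E(N\mathbf 1_Q)\le n\pi_1$. Here $Q$ holds w.o.p. Hence w.o.p. $N\le k$ for $k=n^{\max\{1-c,0\}+\varepsilon/2}$. If $c>1$, then w.h.p. this holds even for $k=0$.

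If $N\le k$, then $\sigma_t^2\ge\delta(D_t-k)$ for $t\le t_1$. By (R1), $\sqrt{D_t-k}$ falls by $\Omega(\sqrt\delta)$ per generation until $D_t-k$ is below a constant. After that, $D_t-k$ stays bounded from above. Thus $D_{t_1}\le k+O(1)$, which proves item 1. For $k=0$ we get $\prod_ip_{t_1,i}\ge e^{-D_{t_1}/\delta}=\Omega(1)$, and (R4) proves item 2.

*Item 3.* Now use the upper bounds from Lemma 10 before $t_0$, and $c_2$ afterwards. For small $\eta$, this chain is zero throughout $[t_0,t_1]$ with probability
$$\pi_0\ge e^{-(\kappa+\varepsilon/4)M}\Big(1-\frac{1+c_2}n\Big)^{\mu(t_1-t_0)}\ge n^{-c-\varepsilon/2}.$$
Let $N'$ be the number of counts with this property. Lemma 4 gives $\mathrm E(2^{-N'}\mathbf 1_Q)\le e^{-n\pi_0/2}$, so w.o.p. $N'\ge n\pi_0/2$. By (R4), the optimum is then not sampled in $[t_0,t_1]$ either. ∎

*Proof of Theorem 1.* The claims on UMDA\* follow from Lemma 12, because a zero count of UMDA\* stays zero.

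For the UMDA with $c\ge1$, apply Lemma 9 at time $t_1$. We use $k=n^\varepsilon$, and $k=n$ on the exceptional event of probability $n^{-\omega(1)}$. The expected number of generations is at most $t^*+O(\varepsilon\sqrt n)$, with a constant independent of $\varepsilon$. W.o.p. the number is at least $t^*-\varepsilon\sqrt n$.

As $\varepsilon$ is arbitrary, the expectation is $(1+o(1))t^*$. Markov's inequality, applied to the excess over the lower bound, gives the same value w.h.p. ∎

## 4 Below the Phase Transition

With borders, lost frequencies can be repaired. For $c<1/2$, these repairs dominate the runtime.

**Theorem 2.** *If $0<c\le1/2$, the optimization time of the UMDA on OneMax is $n^{5/4-c/2+o(1)}$, both w.h.p. and in expectation.*

Lemma 7 is used in both directions. A large variance makes $D_t$ fall quickly, which gave Lemma 9. It also weakens selection at each position, so that few frequencies escape from the border.

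*Proof.* Note that $\lambda=n^{1/2+o(1)}$. By Lemmas 12 and 9, the expected number of generations is $O(n^{3/4-c/2+\varepsilon})$ for every $\varepsilon>0$. Together with Markov's inequality, this gives the upper bounds. For $c=1/2$, the lower bound follows from Lemma 12.

Now let $c<1/2$ and $\varepsilon<1/2-c$. At time $t_1$, mark $k=\lfloor n^{1-c-\varepsilon}\rfloor$ positions with count zero. Divide the subsequent time into windows of length
$$w=\big\lfloor(k/(4\sqrt n))^{1/2}\big\rfloor .$$
At the end of each window, remove the marks of the positions with positive count.

Consider a window that starts at time $t$ with at least $k/2$ marks. Then $D_t\ge k/4$. By Lemma 7, w.o.p. the sequence $s_u=c_2/\lfloor\sigma_{t+u}\rfloor$ has sum $O(\ln n)$. There are at most $n^w$ such sequences. For each of them, Lemma 5(c) gives
$$\Pr(Y_w>0\mid Y_0=0)=O(\ln^2n/\sqrt n).$$

Let $N$ be the number of marks removed at the end of the window. Lemma 4 with $g=1+\mathbf 1\{Y_w>0\}$ gives
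$$\mathrm E(2^N\mathbf 1_Q\mid\mathcal F_t)\le\exp\big(O(k\ln^2n/\sqrt n)\big).$$
Since $k/\sqrt n\ge w^2$, a union bound over the sequences shows that w.o.p. $N=O(k\ln^2n/\sqrt n)$.

Hence w.o.p. $k/2$ marks survive for $\Theta(\sqrt n/\ln^2n)$ windows, which span fewer than $H$ generations. By (R1), $D\ge k/4-2w$ during these windows, so (R4) excludes the optimum. The optimization time is therefore
$$\Omega(\lambda w\sqrt n/\ln^2n)\ge n^{5/4-c/2-\varepsilon}.\qquad∎$$

## 5 Between the Two Thresholds

For $1/2<c<1$, repairs are rare enough to happen one at a time. Each takes place against a background of zeros caused by the upper border, and this background determines the leading constant.

Let $Z\sim\mathrm{Poi}(m)$, and let $U$ be independent and uniform on $[0,1]$. Define $\theta_m$ and $F$ by
$$\Pr(Z+U<\theta_m)=\alpha,\qquad F(m)=\mathrm E(Z\mid Z+U<\theta_m).$$
Let $m^*$ solve $m=1+F(m)$; see Lemma 13. With $Z\sim\mathrm{Poi}(m^*)$, put
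$$R=\Pr(Z+U<\theta_{m^*}+1)/\alpha>1.$$
Let $\rho\in(0,1)$ solve $1-\rho=e^{-R\rho}$. This is the survival probability of a branching process with $\mathrm{Poi}(R)$ offspring. Finally, let
$$\Lambda_1=\frac{\pi}{2\alpha\kappa I^2},\qquad\Lambda_2=\frac1{\alpha R\rho}.$$

**Theorem 3.** *If $1/2<c<1$, the optimization time of the UMDA on OneMax is $(c\Lambda_1+(1-c)\Lambda_2+o(1))\,n\ln n$, both w.h.p. and in expectation.*

We prepare the proof with three lemmas.

**Lemma 13.** *For $m'>m$ we have $0\le F(m')-F(m)<m'-m$. The map $1+F$ has a unique fixed point.*

*Proof.* The value $\alpha F(m)$ is the minimum of $\mathrm E(Z\mathbf 1_E)$ over events $E$ of probability $\alpha$, on any extension of the probability space. Adding an independent $\mathrm{Poi}(m'-m)$ variable to $Z$ cannot decrease this minimum. On the old optimal event, it adds exactly $\alpha(m'-m)$. That event is no longer optimal, since the sum is unbounded on it.

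This proves the inequalities, and hence continuity and uniqueness. A fixed point exists because $m-F(m)<1$ for $m<1$, while $m-F(m)\to\infty$ by the central limit theorem. ∎

For the rest of this section, restart time in a state with $D_0\le n^{1/2-\gamma}$, where $\gamma>0$ is constant. We use the notions of Section 2.3, with $\bar\sigma^2\ge m^*+2$.

An *activation* is the change of a count from zero to a positive value. By Lemma 8, there are $O(n^{1/2-\gamma})$ zero counts at any time. Each is activated with probability $O(\mu/n)$. So the conditional expected number of activations per generation is at most $n^{-\gamma/2}$.

Let $\ell=\lceil\ln^2n\rceil$. A time $t\ge2\ell$ is *calm* if none of the preceding $2\ell$ generations is eventful or contains an activation. Put
$$L_t=\sum_{i\in B_t}X_{t,i},\qquad m_t=\sum_{i\notin B_t}(1-p_{t,i}).$$
For a sequence $\varepsilon_n$ that tends to zero sufficiently slowly, time $t$ is *balanced* if
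$$L_t\le\ln n,\qquad\max_{i\notin B_t}(1-p_{t,i})\le n^{-1/6},\qquad|m_t-m^*|\le\varepsilon_n.
\tag{6}$$

**Lemma 14.** *W.o.p. the following hold up to time $H$.*

1. *At balanced times, $\sigma_t\le\bar\sigma$ and $q_{t,i}=(R+o(1))p_{t,i}$ for all $i\in B_t$.*
2. *If $t$ is balanced, $B_{t+1}=B_t$ and $L_{t+1}\le\ln n$, then $t+1$ is balanced.*
3. *Every calm time is balanced and has $L_t=0$.*

*Proof.* If $\sigma_u\le\bar\sigma$, then $s_{u,i}\ge s:=c_1/\bar\sigma$. For $i\notin B_u$, Lemma 8 and (5) then give
$$1-p_{u+1,i}\le(1-s/4)(1-p_{u,i})+O(n^{-1/5}).$$
So the second condition in (6) holds after $\ell$ uneventful generations, and further uneventful generations preserve it.

While a count is positive, the proof of (4) applies directly to it with $\nu=s/5$. The count therefore stays in $(0,\mu/2)$ for $\ell$ uneventful generations with probability $e^{-\Omega(\ell)}$. If there are also no activations, then $L=0$ at the end of these generations.

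Next, suppose that the first two conditions in (6) hold and that $m_t=O(1)$. Note that $m_t\ge1-o(1)$ because of the border. A fresh sample is zero on all of $B_t$ with probability $1-o(1)$. By Lemma 2, its number of zeros outside $B_t$ is within total variation distance $o(1)$ of $Z\sim\mathrm{Poi}(m_t)$. Up to this error, its score is distributed as $n-|B_t|+1-(Z+U)$.

The density of $Z+U$ is bounded away from zero on bounded subsets of $[0,\infty)$. Therefore
$$\Theta_t=n-|B_t|+1-\theta_{m_t}+o(1).$$
Item 1 follows from $q_{t,i}/p_{t,i}=\Pr(G_i>\Theta_t-1)/A_t$ and $\sigma_t^2\le1+m_t+o(1)$.

The number of zeros outside $B_t$ has a bounded second moment. So the approximation also gives $\sum_{i\notin B_t}(1-q_{t,i})=F(m_t)+o(1)$. In expectation, all but $O(\mu)$ of the new counts outside $B_t$ equal $\mu$. For each of these, capping adds $1/n$. By (5), if $B_{t+1}=B_t$, then
$$m_{t+1}=1+F(m_t)+o(1).$$

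By Lemma 13 and compactness, this recursion enters any fixed interval $[m^*-\varepsilon,m^*+\varepsilon]$ within $O(1)$ steps and stays there. For slowly decreasing $\varepsilon_n$, the same holds with $\varepsilon_n$ and $\ell$ steps. This proves items 2 and 3. ∎

From now on, we stop the process at time $H$ or at the first failure of one of the w.o.p. estimates used above. At a calm time, every position has count zero or frequency above $1/2$. These estimates thus start afresh, and their conditional failure probability is again $n^{-\omega(1)}$.

**Lemma 15.** *Fix $\varepsilon>0$. Let $t\le H/2$ be calm, with $|B_t|=k\ge n^\varepsilon$. Let $J$ be the decrease of $\ln(1+|B|)$ until the next calm time. Then, uniformly,*
$$\mathrm E(J\mid\mathcal F_t)=(1+o(1))R\rho\,\mu/n,\qquad\mathrm E(J^2\mid\mathcal F_t)=O(\mu/n).$$

*Proof.* Let $L'=\sum_{i\in B_t}X_{t+1,i}$. By Lemmas 3 and 14, this is a sum of NA indicators with mean
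$$x=(1+o(1))kR\mu/n\le n^{-\gamma/2}.$$
Hence $\mathrm E(L'(L'-1))\le x^2$. It follows that $\Pr(L'\ge1)=(1+o(1))x$ and $\mathrm E(L'\mid L'\ge1)=1+O(x)$. If $L'=0$, then $t+1$ is calm and $J=0$. We now condition on $L'\ge1$.

Let $d$ be the time until the next calm time or the stop. Let $a\ge1$ be the number of activations in this period, and let $\Delta\le a$ be the decrease of $|B|$.

We have $D_t\le k+O(1)$, and $D\ge(k-a)(1-1/n)$ throughout the period. So $\Psi$ falls by at most $2a+O(1)$. By Lemma 8 there are $O(a)$ eventful generations, and thus $d=O(\ell a)$. On the other hand, $\mathrm Ea\le1+O(x)+n^{-\gamma/2}\,\mathrm Ed$. Together these give
$$\mathrm Ed=O(\ell),\qquad\mathrm E(a-1)=O(\ell n^{-\gamma/2}).
\tag{7}$$
So w.h.p. exactly one position is activated, it starts with count $1$, and the period ends at a calm time.

By Lemma 14, over any fixed number $r$ of generations this count converges in distribution to the branching process with $\mathrm{Poi}(R)$ offspring. Fix $j\ge1$. As $r\to\infty$, the probabilities that the branching process is at zero and at least at $j$ tend to $1-\rho$ and $\rho$, respectively.

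Until a second activation occurs, $k-1$ counts are zero and $D\le k+O(1)$, so $\sigma=O(1)$. Thus (3) applies with a constant $\theta>0$. From a value of at least $j$, the count reaches zero before $\mu/2$ with probability at most $e^{-\theta j}+o(1)$. At the next calm time, the position has count zero or has left $B$. Letting $n$, $r$ and $j$ tend to infinity in this order gives $\Pr(\Delta=1)=\rho+o(1)$.

If $\Delta=1$, then $J=(1+o(1))/k$. In general, convexity gives $J\le(\Delta/k)\ln(k+1)$. By (7), $\mathrm E(\Delta\mathbf 1\{\Delta\ge2\})=n^{-\Omega(1)}$. So, given $L'\ge1$, we have $\mathrm EJ=(\rho+o(1))/k$ and $\mathrm EJ^2=O(1/k)$. Multiplying by $\Pr(L'\ge1)$ completes the proof. ∎

*Proof of Theorem 3.* Take $\varepsilon$ small and restart at the time $t_1$ of Lemma 12. W.o.p., $D_0\le n^{1-c+\varepsilon}\le n^{1/2-\gamma}$ for a constant $\gamma>0$, and at least $n^{1-c-\varepsilon}$ counts are zero.

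Each eventful generation and each activation prevents at most $2\ell$ times from being calm. The expected number of non-calm times among the first $C\sqrt n$ is therefore $O(\ell(\Psi_0+n^{1/2-\gamma/2}))$. W.h.p. there are fewer than $n^{1/2-\gamma/4}$.

In particular, the first calm time occurs by time $n^{1/2-\gamma/4}$. A given zero count is activated by then with probability $o(1)$. By Markov's inequality, w.h.p. at least half of the zero counts have not been activated. Since also $|B_0|\le2D_0$, we have $\ln|B|=(1-c+O(\varepsilon))\ln n$ at the first calm time.

Now observe $\ln(1+|B|)$ at calm times only, until $|B|<n^\varepsilon$. By Lemma 15, its drift is $-(1+o(1))R\rho\mu/n$. Over $O(\sqrt n)$ steps, its martingale part has variance $O(\ln n)$. By Kolmogorov's inequality, this part is w.h.p. $o(\ln n)$ throughout. Hence w.h.p. the first calm time with $|B|<n^\varepsilon$ is
$$(1-c+O(\varepsilon))\,\frac{n\ln n}{R\rho\mu}=\Theta(\sqrt n).
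\tag{8}$$

The preceding calm time is only $o(\sqrt n)$ earlier. Until then $D\ge n^\varepsilon/2$, so (R4) excludes the optimum. At time (8) we have $D\le n^\varepsilon+O(1)$. By Lemma 9, an expected $O(\varepsilon\sqrt n)$ further generations suffice.

With probability $o(1)$, no such state is reached by the upper bound in (8). In that case Lemmas 8 and 9 still bound the remaining expected time by $O(\sqrt n)$. The exception is an event of probability $n^{-\omega(1)}$, on which Lemma 9 gives a polynomial bound. Both cases contribute $o(\sqrt n)$ to the expectation.

Letting $\varepsilon\to0$ as in the proof of Theorem 1, the optimization time is
$$(1+o(1))\,\lambda\Big(t^*+\frac{(1-c)\,n\ln n}{R\rho\mu}\Big)=(c\Lambda_1+(1-c)\Lambda_2+o(1))\,n\ln n,$$
both w.h.p. and in expectation. ∎

## Conclusions

We have shown that the phase transition of the UMDA on OneMax consists of two sharp thresholds. Frequencies are lost to genetic drift below $\mu^*$, but with borders the runtime stays $\Theta(n\log n)$ down to $(1/2+\varepsilon)\mu^*$. Below $\mu^*/2$, its exponent rises linearly towards $5/4$. For $\lambda=2\mu$, numerical evaluation gives $\mu^*\approx0.51\sqrt n\ln n$, $\Lambda_1\approx1.99$ and $\Lambda_2\approx2.18$.

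Our results assume a constant ratio $\mu/\lambda$ and do not cover $\mu=o(\sqrt n\log n)$. At $c=1/2$ they determine only the exponent, and at $c=1$ they do not determine the success probability of UMDA\*. We do not know a closed form for $\kappa$.

## A Appendix

### A.1 The Variational Problem

For $0\le d<\pi/2$, define $\kappa_d$ as in (1), with the end condition $y(T)\le-\pi/2+d$. Thus $\kappa_0=\kappa$. We may stop a path when it first satisfies the end condition. The path $y(\tau)=\tau$ has zero cost, so replacing $y$ by $\min\{y,\tau\}$ does not increase the cost. We may therefore assume $-\pi/2\le y\le T$.

**Lemma 16.** *We have $\kappa_d\ge(1-2d/\pi)^2\kappa$ and $2\le\kappa\le\pi$.*

*Proof.* Let $y$ first reach $-\pi/2+d$ at time $T$. Let $T'$ be its last zero, and put $v=y'-\cos y/\cos\tau$. Since $\cos y\ge0$, the Cauchy–Schwarz inequality gives $\pi/2-d\le\|v\|_2\sqrt{T-T'}$.

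Let $\tilde y$ agree with $y$ up to $T'$ and then solve
$$\tilde y'=\cos\tilde y/\cos\tau+v-d/(T-T').$$
Then $\tilde y\le y\le0$ on $[T',T]$. As long as $\tilde y\ge-\pi/2$, it follows that $(y-\tilde y)'\ge d/(T-T')$. So $\tilde y$ reaches $-\pi/2$ by time $T$, and
$$\sqrt{2\kappa}\le\|v\|_2+d/\sqrt{T-T'}\le\|v\|_2/(1-2d/\pi).$$
This proves the first claim.

The path $y=-\tau$ shows $\kappa_d\le\pi$ for every $d>0$, so $\kappa\le\pi$. Finally, half the squared term in (1) is at least $2(-y')^+\cos y\ge-2(\sin y)'$. Integration gives $\kappa\ge2$. ∎

### A.2 Proof of Lemma 11

Fix a small $d>0$. Put $y_u=\arcsin(2Y_u/\mu-1)$, and let $\zeta$ be the first time with $|y_u|\ge\pi/2-d$. Before $\zeta$ the borders are inactive. For $u<\zeta$, let $q_u$ be the binomial parameter of step $u$, and put
$$\xi_u=\frac{Y_{u+1}/\mu-q_u}{\sqrt{q_u(1-q_u)}}.$$
For $u\ge\zeta$, let the $\xi_u$ be independent centered normal variables with variance $1/\mu$. Let $W$ be the piecewise linear function with $W(uh)=\xi_0+\dots+\xi_{u-1}$.

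**Large deviations of the noise.** For each fixed $\theta$, expanding the binomial moment generating function gives, uniformly in the past,
$$\ln\mathrm E(e^{\theta M\xi_u}\mid\text{past})=(1+o(1))\,Mh\theta^2/2.$$
By the Gärtner–Ellis theorem, the finite-dimensional marginals of $W$ satisfy the same large deviation principle, at speed $M$, as Brownian motion divided by $\sqrt M$. By the exponential maximal inequality, $W$ moves by more than $a$ from its initial value on a given interval of length $b$ with probability at most $2e^{-(1-o(1))Ma^2/(2b)}$. This gives exponential tightness in $C[0,T]$.

Together these yield the principle on $C[0,T]$ [3, Theorems 2.3.6 and 4.6.1, Corollary 4.2.6]. That is, with $\mathcal I(f)=\frac12\int_0^Tf'^2$ for absolutely continuous $f$ starting at $0$, and $\mathcal I=\infty$ otherwise,
$$
\limsup\frac{\ln\Pr(W\in\mathcal C)}M\le-\inf_{\mathcal C}\mathcal I,\qquad
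\liminf\frac{\ln\Pr(W\in\mathcal O)}M\ge-\inf_{\mathcal O}\mathcal I
\tag{9}
$$
for closed sets $\mathcal C$ and open sets $\mathcal O$.

**From the noise to the chain.** For $u<\zeta$, Taylor's theorem gives
$$y_{u+1}-y_u=h\,\frac{\cos y_u}{\cos(uh)}+\xi_u+o(h)+O(\xi_u^2).$$
By Hoeffding's inequality, $\mathrm E(e^{a\mu\xi_u^2}\mid\text{past})\le2$ for some constant $a>0$. Hence
$$\Pr\Big(\sum_{u\le w}\xi_u^2>\frac1{\sqrt{\ln n}}\Big)\le2^{w+1}e^{-a\mu/\sqrt{\ln n}}=e^{-\omega(M)}.$$

Let $\Gamma(W)$ be the solution $y$ of
$$y(\tau)=W(\tau)+\int_0^\tau\frac{\cos y(r)}{\cos r}\,dr.$$
Since $T<\pi/2$, Gronwall's inequality shows that $\Gamma$ is continuous. It also shows that, outside an event of probability $e^{-\omega(M)}$,
$$\max_{u\le\min\{\zeta,w\}}|y_u-\Gamma(W)(uh)|=o(1).
\tag{10}$$

**Upper bound.** By Lemma 16, we can choose $d$ with $\kappa_{2d}\ge\kappa-\varepsilon/2$ and $\cos d\ge0.9$. Put $\delta=(1-\cos d)/4$. If the chain reaches $2\delta\mu$ or less by time $w$, then $\zeta\le w$. There are two cases.

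- If $y_\zeta<0$, then (10) gives $\min\Gamma(W)\le-\pi/2+2d$. By (9), this has probability at most $e^{-(\kappa_{2d}-o(1))M}$.
- If $y_\zeta>0$, the chain must afterwards fall by $0.9\mu$. Since $s_u\ge(2-o(1))h$, Lemma 5(a) bounds the probability by $e^{-(3.6-o(1))M}$.

As $\kappa\le\pi<3.6$, the upper bound follows.

**Lower bound.** Choose a path $y^*$ of cost at most $\kappa+\varepsilon/3$ that reaches $-\pi/2$ at a time $T_0<\pi/2$ and satisfies $y^*\le T_0$. Given $T>T_0$, repeat the construction with a new, sufficiently small $d$.

By (9), with probability at least $e^{-(\kappa+\varepsilon/2)M}$ both (10) holds and $\Gamma(W)$ stays within $d/2$ of $y^*$ on $[0,T_0]$. This forces $\zeta\le T_0/h$ and $y_\zeta<0$. In particular, $Y_\zeta\le d^2\mu$.

From any such time and state, $\Theta(1/h)$ steps remain, and their coefficients sum to $O(1)$. These constants do not depend on $d$. Since $c<\infty$, we have $\mu\ln n/n=o(1)$. By the strong Markov property and Lemma 5(c), the chain ends at zero with conditional probability at least
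$$e^{-O(d^2M)-o(1)}-e^{-\Omega(M)}.$$
For small $d$ this is at least $e^{-\varepsilon M/2}$, which proves the lower bound. ∎
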